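# The limit of Hilbert scale preconditioning for nonlinear Landweber iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a linear operator smooths by $a$ orders in the Hilbert scale generated by $L$, then Landweber iteration can be preconditioned by $L^a$. The known results for nonlinear problems admit only smaller powers of $L$. We locate the exact limit for problems with $F'(x)=R_xF'(x^\dagger)$ and Lipschitz continuous $R_x$. Let $\ell\ge1$ be nondecreasing with $\ell(\lambda)=O(\lambda^a)$, and let $L$ have an unbounded sequence of eigenvalues with bounded consecutive ratios. Then the preconditioner $L^a\ell(L)^{-1}$ gives convergence for all such problems, and all initial errors with a small source element, if and only if $\liminf_{\lambda\to\infty}\ell(\lambda)/\log\log\lambda>0$. In this case the discrepancy principle stops after $O(\delta^{-1})$ steps. Otherwise there is a quadratic operator whose iterates are unbounded for arbitrarily small, smooth initial errors. For $L^a$ itself, the worst-case time to leave a neighborhood of the solution is doubly exponential. Under an additional regularity condition, which we verify for an elliptic parameter identification problem, $L^a$ locally attains the rates and iteration numbers of the linear theory.

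## 1 Introduction

We consider ill-posed equations

$$F(x)=y, \tag{1.1}$$

with a nonlinear operator $F$ acting between real Hilbert spaces $\mathcal X$ and $\mathcal Y$. A solution $x^\dagger$ is to be approximated from data $y^\delta$ satisfying

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

Let $L\ge I$ be an unbounded selfadjoint operator in $\mathcal X$, and let $(\mathcal X_r)$ be the Hilbert scale with norms $\|x\|_r=\|L^rx\|$ (see [4, Section 8.4]). Suppose that $T:=F'(x^\dagger)$ satisfies $\|Tx\|\le\overline m\|x\|_{-a}$. Landweber iteration with a preconditioner $P$ reads

$$x_{k+1}^\delta=x_k^\delta+PF'(x_k^\delta)^*(y^\delta-F(x_k^\delta)),\qquad x_0^\delta=x_0. \tag{1.3}$$

For a fixed $\tau>2$, it is stopped at the first index $k_*=k_*(\delta,y^\delta)$ with

$$\|y^\delta-F(x_{k_*}^\delta)\|<\tau\delta. \tag{1.4}$$

For $\delta=0$ we have $k_*=\infty$, and we write $x_k$ for the iterates.

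The case $P=I$ was analyzed by Hanke, Neubauer and Scherzer [6], and $P=L^{-2s}$ with $s\ge0$ by Neubauer [12]. Egger and Neubauer [3] showed that negative $s$ accelerates the iteration. For linear problems and initial errors of smoothness $u>0$, measured in a shifted Hilbert scale, they obtain

$$\|x_{k_*}^\delta-x^\dagger\|=O\big(\delta^{\frac u{a+u}}\big),\qquad k_*=O\big(\delta^{-\frac{2(a+s)}{a+u}}\big),\qquad -a/2\le s\le0. \tag{1.5}$$

The best choice is $P=L^a$, which halves the exponent in the bound for $k_*$.

For nonlinear problems, their theorem requires at least $0<u\le a+2s$, so it says nothing about $P=L^a$. Nevertheless, both nonlinear examples in [3] are computed with this preconditioner. The exclusion of $s=-a/2$ recurs in the work of Jin and Tautenhahn on Newton-type methods [8, Remark 1]. See also [7], where $s\ge0$, and [13] for Landweber iteration under relaxed assumptions. We know of no convergence result in $\mathcal X$ for nonlinear Landweber iteration at $s=-a/2$.

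This raises the question of how much of the preconditioner $L^a$ has to be given up because of the nonlinearity. To answer it, we consider throughout

$$P=L^a\ell(L)^{-1},\qquad \ell:[1,\infty)\to[1,\infty)\ \text{nondecreasing},\quad \ell(\lambda)=O(\lambda^a). \tag{1.6}$$

The choice $\ell(\lambda)=\lambda^{a+2s}$ gives the methods of [3]. We assume $F'(x)=R_xT$ with Lipschitz continuous $R_x$, and show that the decisive condition is

$$\liminf_{\lambda\to\infty}\frac{\ell(\lambda)}{\log\log\lambda}>0. \tag{1.7}$$

If (1.7) holds and $x_0-x^\dagger=PT^*w_0$ with small $w_0$, the method converges and $k_*=O(\delta^{-1})$. If (1.7) fails, then, under a mild condition on the spectrum of $L$, there is a quadratic $F$ with $T=L^{-a}$ whose iterates are unbounded. This happens for exact data and for initial errors that are arbitrarily small multiples of one eigenvector of $L$. In particular, the nonlinear theorem of [3] cannot be extended to $s=-a/2$.

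One logarithm in (1.7) counts the dyadic time scales among the first $k$ steps. The other is the logarithm of the Rademacher–Menshov theorem [11, 14]. We use their bisection argument to estimate Stieltjes sums in the borderline case of Young's inequality [15]; related logarithmic estimates appear in [5]. The counterexample rests on the logarithmic growth of the triangular truncation of the Hilbert matrix (see [9]), which McIntosh and Yagi [10] combined with lacunary spectra in a linear setting. A related linear obstruction is the failure of maximal regularity with the weight $t$ [1, Theorem 1.5].

Sections 2 and 3 prove the sufficiency and the necessity of (1.7). Section 4 gives an additional condition under which (1.5) holds for nonlinear problems with $P=L^a$. Section 5 treats the two nonlinear examples of [3].

## 2 Convergence

We work under the following conditions.

**Assumption 2.1**

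(N1) *$F$ is Fréchet differentiable on a ball $\mathcal B_\rho(x^\dagger)$, and $F(x^\dagger)=y$.*

(N2) *$\|Tx\|\le\overline m\|x\|_{-a}$ for all $x\in\mathcal X$, where $a>0$.*

(N3) *On $\mathcal B_\rho(x^\dagger)$ we have $F'(x)=R_xT$, with bounded operators $R_x$ on $\mathcal Y$ satisfying $R_{x^\dagger}=I$ and $\|R_x-R_{\bar x}\|\le c_R\|x-\bar x\|$.*

(N4) *$\|TPT^*\|\le1$.*

Condition (N2) is the one-sided estimate of [3], and is equivalent to $\|L^aT^*\|\le\overline m$. Hence

$$K:=PT^*,\qquad H:=TK$$

are bounded, $\|K\|\le\overline m$, and $H$ is selfadjoint and nonnegative. Condition (N4) is a scaling. Condition (N3) strengthens the range invariance condition of [3, 6], where the Lipschitz estimate is required only for $\bar x=x^\dagger$.

We use the source condition

$$x_0-x^\dagger=Kw_0,\qquad w_0\in\mathcal Y. \tag{2.1}$$

**Remark 2.2** For $P=L^{-2s}$, (2.1) is the source condition of [3] with $u=a+2s$. If $\|Tx\|\sim\|x\|_{-a}$, then $\mathcal R(T^*)=\mathcal X_a$, and (2.1) means $x_0-x^\dagger\in\mathcal D(\ell(L))$. The minimal $\|w_0\|$ is then equivalent to $\|\ell(L)(x_0-x^\dagger)\|$. For $\ell(\lambda)=\log\log(e^e+\lambda)$ this is weaker than membership in any $\mathcal X_u$, $u>0$.

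Put $\xi:=y^\delta-y$ and

$$R(w):=R_{x^\dagger+Kw},\qquad \tilde R(w):=\int_0^1R(tw)\,dt,\qquad G(w):=R(w)^*\tilde R(w).$$

These operators equal $I$ at $w=0$. Where $\|Kw\|$ is small, they and their inverses are Lipschitz continuous with respect to the seminorm $\|K\cdot\|$. Since $F(x^\dagger+Kw)-y=\tilde R(w)Hw$, the iterates have the form $x_k^\delta=x^\dagger+Kw_k$ with

$$w_{k+1}=w_k-R(w_k)^*(F(x_k^\delta)-y^\delta)=w_k-G(w_k)Hw_k+R(w_k)^*\xi. \tag{2.2}$$

The damping enters the analysis only through the next lemma.

**Lemma 2.3** *Let (N2) hold. For all $w\in\mathcal Y$ and $\lambda\ge1$,*

$$\|Kw\|\le\frac{\overline m}{\ell(\lambda)}\|w\|+\lambda^{a/2}\|H^{1/2}w\|. \tag{2.3}$$

**Proof** With $v=L^aT^*w$ we have $Kw=\ell(L)^{-1}v$ and $\langle Hw,w\rangle=\langle L^{-a}\ell(L)^{-1}v,v\rangle$. Apply the spectral theorem to the inequality $\ell(t)^{-2}\le\ell(\lambda)^{-2}+\lambda^at^{-a}\ell(t)^{-1}$, $t\ge1$. ∎

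For $n\ge1$ define

$$\Theta(n):=1+\max\Big\{\frac{\log(i+2)}{\ell(2^{i/(2a)})}\ :\ i\in\mathbb N_0,\ 2^i\le n\Big\}.$$

**Proposition 2.4** *Let Assumption 2.1 and (2.1) hold. There are $\varepsilon_0,C_*>0$, depending only on $\overline m,c_R,\rho,\tau$, with the following property. If $\Theta(n)\|w_0\|\le\varepsilon_0$, then for $0\le k\le\min\{n,k_*\}$ the iterates are well defined, lie in $\mathcal B_\rho(x^\dagger)$, and satisfy*

$$\|w_k\|+(k+1)^{1/2}\|H^{1/2}w_k\|+k\delta\le C_*\|w_0\|. \tag{2.4}$$

The proof is deferred to the appendix. The proposition gives our first main result.

**Theorem 2.5** *Let Assumption 2.1, (1.7) and (2.1) hold, with $\|w_0\|$ sufficiently small. For exact data, $\|x_k-x^\dagger\|=O(1/\log\log k)$. For $\delta>0$ we have $k_*\le C_*\|w_0\|/\delta$ and*

$$\|x_{k_*}^\delta-x^\dagger\|\le C\sup\{\|Kw\|:\ \|w\|\le\|w_0\|,\ \|TKw\|\le\delta\}. \tag{2.5}$$

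*The right-hand side is $O(1/\log\log\delta^{-1})$ as $\delta\to0$.*

**Proof** By (1.7), $\Theta$ is bounded, so (2.4) holds for all $k\le k_*$. For exact data, use (2.3) with $\lambda=k^{1/(2a)}$.

For $\delta>0$, (2.4) bounds $k_*$ and $\|w_{k_*}\|$. Moreover, (1.4) and $\|\tilde R(w_{k_*})^{-1}\|\le2$ give $\|Hw_{k_*}\|\le2(\tau+1)\delta$. This proves (2.5). The last assertion follows from $\|H^{1/2}w\|^2\le\|w\|\|Hw\|$ and (2.3) with $\lambda=\delta^{-1/(2a)}$. ∎

The supremum in (2.5) is the modulus of continuity of the linearized problem on the source set. In this sense the estimate is of optimal order.

Without damping, $\Theta(n)\le1+\log(2+\log_2n)$, and Proposition 2.4 yields the following.

**Corollary 2.6** *Let $P=L^a$, and let Assumption 2.1 and (2.1) hold with $\|w_0\|\le\varepsilon$, where $\varepsilon$ is sufficiently small. Then $\|x_k^\delta-x^\dagger\|\le C\varepsilon$ for all $k\le\min\{k_*,\exp\exp(c/\varepsilon)\}$, where $c,C>0$ depend only on $\overline m,c_R,\rho,\tau$.*

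## 3 Divergence

We now show that (1.7) and the double exponential in Corollary 2.6 are sharp. We need one condition on $L$. By Weyl's law, it holds for the usual Sobolev scales on bounded domains.

**Assumption 3.1** *$L$ has an increasing, unbounded sequence of eigenvalues whose consecutive ratios are bounded.*

Passing to a subsequence, we obtain orthonormal eigenvectors $\varphi_j$, $j\ge0$, whose eigenvalues satisfy $\lambda_0^a\ge8$ and $2\le(\lambda_{j+1}/\lambda_j)^a\le C$. Put $\ell_j:=\ell(\lambda_j)$ and $h_j:=\lambda_j^{-a}/\ell_j$. By (1.6), for some $C_0>1$,

$$h_0\le1/8,\qquad h_{j+1}\le h_j/2,\qquad h_j\ge C_0^{-j-1}. \tag{3.1}$$

Fix an integer $Q\ge24\log_2C_0$ with $\log Q\ge6\pi+1$. Let $n_0=1$, and let $n_g$ be integers with $n_{g+1}\ge Qn_g$. We use the blocks of indices $I_0=\{0\}$ and $I_g=\{n_g,\dots,2n_g-1\}$, $g\ge1$, and put

$$b_g:=\min_{I_g}h_j,\qquad B_g:=\max_{I_g}h_j,\qquad \bar\ell_g:=\max_{I_g}\ell_j,\qquad \psi_g:=n_g^{-1/2}\sum_{j\in I_g}\varphi_j.$$

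By (3.1) and the choice of $Q$,

$$b_{g+1}\le B_{g+1}\le b_g^{12}. \tag{3.2}$$

Write $x^g$ for the orthogonal projection of $x$ onto $\operatorname{span}\{\varphi_j:j\in I_g\}$. For $g\ge1$, let $J_g$ be the matrix on this space with entries $1/(\pi(j-i))$ in row $i$ and column $j\ne i$, and with zero diagonal. Let $J_0=1$. Hilbert's inequality gives $\|J_g\|\le1$.

**Definition 3.2** *Let $\mathcal Y=\mathcal X$, $T=L^{-a}$, $x^\dagger=y=0$, and*

$$F(x):=Tx+\sum_{g\ge0}\langle Tx,\psi_{g+1}\rangle\,D_gx^g,\qquad D_g:=-\bar\ell_g^{-1}J_g\,\ell(L). \tag{3.3}$$

Here $\|D_g\|\le1$ on block $g$, so $F$ is a continuous quadratic polynomial. We have $F'(x)=R_xT$ with

$$R_xv=v+\sum_g\langle v,\psi_{g+1}\rangle D_gx^g+\sum_g\langle Tx,\psi_{g+1}\rangle D_gT^{-1}v^g.$$

In each sum the terms are orthogonal. Since $\|T\psi_{g+1}\|\|T^{-1}v^g\|\le\|v^g\|$, each sum has norm at most $\|x\|\|v\|$. Thus Assumption 2.1 holds with $c_R=2$ and every $\rho$. Furthermore, $K=\ell(L)^{-1}$ and $H\varphi_j=h_j\varphi_j$.

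While one block decays, it excites the next, which decays much more slowly. The gain of this transfer is measured by

$$\Lambda_g:=\frac{\log n_g-1}{3\pi\bar\ell_g},\qquad g\ge1.$$

**Proposition 3.3** *Let $F$ be given by (3.3), with $\Lambda_g\ge2$ for all $g\ge1$. Let $\delta=0$ and $w_0=\varepsilon\psi_\gamma$, where $\gamma\ge0$ and $0<\varepsilon\le1$. Then there are numbers $\alpha_g>0$, $g\ge\max\{\gamma,1\}$, such that*

$$\alpha_{g+1}\ge\tfrac12\Lambda_g\alpha_g^2,\qquad \max_{k\le2B_g^{-1/2}}\|x_k\|\ge\frac{\alpha_g}{2\bar\ell_g}. \tag{3.4}$$

*If $\gamma\ge1$, then $\alpha_\gamma=\varepsilon$. If $\gamma=0$, then $\|F(x_k)\|$ decreases strictly to zero.*

**Proof** Let first $\gamma=0$. On block $g$ define $Z_k^g:=I+\langle Hw_k,\psi_{g+1}\rangle D_gT^{-1}$. Then $F(x_k)^g=Z_k^gHw_k^g$, and (2.2) becomes

$$w_{k+1}^g=\big(I-(Z_k^g)^*Z_k^gH\big)w_k^g+f_k^g\psi_g,\qquad f_k^{g+1}:=\bar\ell_g^{-1}\langle J_gw_k^g,Z_k^gHw_k^g\rangle, \tag{3.5}$$

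with $f_k^0=0$. Each iterate has finitely many nonzero blocks. For $g\ge1$ we set

$$\alpha_g:=\sum_{k\ge0}f_k^g,\qquad \mu_g:=\sum_{k\ge0}(k+1)|f_k^g|.$$

*Step 1: upper bounds.* We claim that

$$\|Z_k^g-I\|\le b_g^8\qquad\text{for all }k,g. \tag{3.6}$$

We first derive its consequences. It gives $\|I-(Z_k^g)^*Z_k^gH\|\le1-b_g+3b_g^8\le1-b_g/2$ on block $g$. Hence, for $g\ge1$,

$$\|w_k^g\|\le\sum_{m<k}|f_m^g|(1-b_g/2)^{k-1-m},$$

and therefore

$$\sup_k\|w_k^g\|\le\mu_g,\qquad \sum_k\|w_k^g\|\le\frac{2\mu_g}{b_g},\qquad \sum_k(k+1)\|w_k^g\|\le\frac{8\mu_g}{b_g^2}. \tag{3.7}$$

Since $|f_k^{g+1}|\le\|w_k^g\|^2$, it follows that

$$\mu_{g+1}\le8b_g^{-2}\mu_g^2. \tag{3.8}$$

Block $0$ is scalar. There $f_0^1=h_0\varepsilon^2/\ell_0\in(0,1]$ and $0\le f_k^1\le2f_0^1(1-b_0/2)^k$. Thus

$$\alpha_1>0,\qquad \mu_1\le8b_0^{-2}f_0^1\le b_0^{-3}\min\{1,\alpha_1\}. \tag{3.9}$$

By (3.2), $8b_g^{-2}b_{g-1}^{-6}\le b_g^{-3}$. So (3.8) and (3.9) give $\mu_{g+1}\le b_g^{-3}$ for all $g\ge0$.

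We now prove (3.6) by induction on $k$. It is clear for $k=0$. If it holds before time $k$, the preceding estimates hold with the sums defining $\mu_g$ restricted to times before $k$. They give $\|w_k^{g+1}\|\le b_g^{-3}$. Since $\|T^{-1}\|\le b_g^{-1}$ on block $g$, we obtain $\|Z_k^g-I\|\le B_{g+1}b_g^{-4}\le b_g^8$.

*Step 2: the transfer.* We show by induction on $g$ that

$$\alpha_g>0,\qquad \mu_g\le b_{g-1}^{-3}\alpha_g. \tag{3.10}$$

For $g=1$ this is (3.9). Assume it for some $g$, and omit that index. By (3.2), $B\mu^2\le\alpha^2/4$.

Let $\tilde w_k$ solve (3.5) on this block with the same input $f_k$ but with $Z_k=I$. Put $\tilde f_k:=\bar\ell^{-1}\langle J\tilde w_k,H\tilde w_k\rangle$. The bounds (3.7) hold for $\tilde w_k$ too, and subtracting the recursions gives $\|w_k-\tilde w_k\|\le3b^7\mu$. Hence

$$\sum_k|f_k^{g+1}-\tilde f_k|\le\sum_k\Big(b^8\|w_k\|^2+3b^7\mu(\|w_k\|+\|\tilde w_k\|)\Big)\le(2b^7+12b^6)\mu^2\le\frac{\alpha^2}4. \tag{3.11}$$

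The coordinates of $\tilde w_k$ are $\tilde w_{k,i}=n^{-1/2}\sum_{m<k}f_m(1-h_i)^{k-1-m}$. Summing geometric series, we find

$$\sum_k\tilde w_{k,i}\tilde w_{k,j}=\frac1{n(h_i+h_j-h_ih_j)}\sum_{m,m'}f_mf_{m'}\kappa_{mm'},$$

where $\kappa_{mm'}$ equals $(1-h_i)^{|m-m'|}$ or $(1-h_j)^{|m-m'|}$. Since $0\le1-\kappa_{mm'}\le B(m+1)(m'+1)$, the double sum is at least $\alpha^2-B\mu^2\ge\frac34\alpha^2$.

The antisymmetry of $J$ gives

$$\tilde f_k=\frac1{\pi\bar\ell}\sum_{i<j}\frac{h_i-h_j}{j-i}\,\tilde w_{k,i}\tilde w_{k,j}.$$

By (3.1), $(h_i-h_j)/(h_i+h_j)\ge1/3$ for $i<j$. Therefore

$$\sum_k\tilde f_k\ge\frac34\alpha^2\cdot\frac1{3\pi\bar\ell n}\sum_{m=1}^{n-1}\frac{n-m}m\ge\frac34\Lambda_g\alpha^2.$$

With (3.11) this yields $\alpha_{g+1}\ge\frac12\Lambda_g\alpha_g^2\ge\alpha_g^2$. Then (3.8) gives $\mu_{g+1}\le8b_g^{-2}b_{g-1}^{-6}\alpha_g^2\le b_g^{-3}\alpha_{g+1}$, which completes the induction.

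*Step 3: size of the iterates.* Let $k=\lceil B_g^{-1/2}\rceil$. Summing (3.5) and using (3.7), (3.10) and (3.2), we get

$$\|w_k^g-\alpha_g\psi_g\|\le\frac{\mu_g}k+2kB_g\mu_g\le5B_g^{1/2}\mu_g\le5b_{g-1}^3\alpha_g\le\frac{\alpha_g}2.$$

Since $\|x_k\|\ge\|w_k^g\|/\bar\ell_g$, this proves (3.4).

*Step 4: the residual.* By (3.7), each block of $F(x_k)$ tends to zero. For $g\ge1$ its norm is at most $2B_g\mu_g\le2b_{g-1}^9$. Hence $F(x_k)\to0$.

On the closed span of the blocks use the variable $z=P^{-1/2}x=H^{1/2}w$. Then (1.3) is the gradient method with unit step for $\frac12\|\hat F(z)\|^2$, where

$$\hat F(z)=H^{1/2}z+\mathcal Q(z,z),\qquad \mathcal Q(z,z')=\sum_g\langle H^{1/2}z,\psi_{g+1}\rangle D_gP^{1/2}(z')^g.$$

On this space $\|H^{1/2}\|\le8^{-1/2}$ and $\|\mathcal Q\|\le\sup_g(B_{g+1}/b_g)^{1/2}\le8^{-5}$. So the Hessian of $\frac12\|\hat F\|^2$ has norm less than $1$ on the unit ball. The iterates lie in this ball, because $\|z_k\|^2\le h_0+\sum_{g\ge1}B_gb_{g-1}^{-6}<1$. No iterate is stationary, because every block becomes nonzero at some time. Hence the residual decreases strictly.

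*The case $\gamma\ge1$.* The blocks $g<\gamma$ remain zero. Prefix a zero iterate to the sequence, and regard the initial value as produced by the input $f_0^\gamma=\varepsilon$, $f_k^\gamma=0$ for $k\ge1$. Then $\alpha_\gamma=\mu_\gamma=\varepsilon$ replaces (3.9), and Steps 1–3 apply from $g=\gamma$ on. ∎

We can now state the converse of Theorem 2.5.

**Theorem 3.4** *Let Assumption 3.1 hold and let (1.7) fail. Then there are a quadratic polynomial $F:\mathcal X\to\mathcal X$, satisfying Assumption 2.1 with $T=L^{-a}$ and $x^\dagger=0$, and an eigenvector $\varphi$ of $L$, such that for every $x_0=\varepsilon\varphi$ with $0<\varepsilon\le1$,*

$$\limsup_{k\to\infty}\|x_k\|=\infty\qquad\text{and}\qquad\limsup_{\delta\to0}\|x_{k_*(\delta,y)}\|=\infty.$$

**Proof** Since $\ell$ is monotone and $\log\lambda_{j+1}=O(j)$, the failure of (1.7) implies $\liminf_N\ell_N/\log N=0$.

We choose the $n_g$ in consecutive runs $p=1,2,\dots$. Suppose that run $p$ begins with the index $g$. Put $\Lambda:=4p^{2^g}$. Choose $N\ge256$ such that, with $m:=\lfloor\log N/(4\log Q)\rfloor$,

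$$\sqrt N\ge Qn_{g-1},\qquad \frac{\frac12\log N-1}{3\pi\ell_N}\ge\Lambda,\qquad 2^m\ge p\Lambda\log N.$$

This is possible because $2^m$ grows like a power of $N$. The run consists of $n_{g+i}:=Q^i\lceil\sqrt N\rceil$, $0\le i\le m$. Since $2n_{g+m}\le N$, we have $\bar\ell_{g+i}\le\ell_N\le\log N$ and $\Lambda_{g+i}\ge\Lambda\ge4$.

Define $F$ by (3.3), put $\varphi:=K\varphi_0$, and apply Proposition 3.3 with $\gamma=0$. Consider any run with $p\ge1/\alpha_1$. At its first index, $\alpha_g\ge\alpha_1^{2^{g-1}}\ge4/\Lambda$. By (3.4), the numbers $\alpha_{g+i}$ at least double at each step of the run. Hence $\alpha_{g+m}\ge4p\log N$, and some iterate has norm at least $2p$. This proves the first assertion.

The numbers $\delta_k:=\|F(x_{k-1})\|/\tau$ decrease strictly to zero, and $k_*(\delta_k,y)=k$. This gives the second assertion. ∎

**Theorem 3.5** *Let Assumption 3.1 hold and let $P=L^a$. There are a quadratic $F$ satisfying Assumption 2.1 and a constant $C$ with the following property. For each $0<\varepsilon\le1$ there is $w_0$ with $\|w_0\|=\varepsilon$ such that $\|x_k-x^\dagger\|\ge1$ for some $k\le\exp\exp(C/\varepsilon)$.*

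**Proof** Take $n_g=Q^g$, so that $\Lambda_g\ge2g$. Let $w_0=\varepsilon\psi_\gamma$ with $\gamma=\lceil2/\varepsilon\rceil$. Then (3.4) gives $\alpha_{g+1}\ge2\alpha_g$ for $g\ge\gamma$, so $\alpha_{2\gamma}\ge2^\gamma\varepsilon\ge2$. Hence $\|x_k\|\ge1$ for some $k\le2B_{2\gamma}^{-1/2}\le2C_0^{Q^{2\gamma}}$. ∎

## 4 Convergence Rates

In (3.3) the nonlinearity turns a smooth error into a rough one. If it preserves smoothness, no damping is needed. Conditions on the range of the nonlinear part were already used to extend rates in [6, (3.18)], and [3] points to them as a possible way past the restriction $u\le a+2s$.

For $\nu>0$ and $w\in\mathcal R(H^\nu)$ let $|w|_\nu:=\min\{\|v\|:H^\nu v=w\}$. The nonlinear part of (2.2) is

$$\mathcal N(w):=(G(w)-I)Hw.$$

**Assumption 4.1**

(N5) *For all $w\in\mathcal R(H^\nu)$ with $|w|_\nu$ sufficiently small, $\mathcal N(w)\in\mathcal R(H^\nu)$ and $|\mathcal N(w)|_\nu\le C|w|_\nu\|Hw\|$.*

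For $\nu=0$ this estimate already follows from (N3).

**Theorem 4.2** *Let $P=L^a$ and $u>0$, and let Assumptions 2.1 and 4.1 hold with $\nu=u/a$. If (2.1) holds with $w_0\in\mathcal R(H^\nu)$ and $|w_0|_\nu$ sufficiently small, then*

$$\|x_{k_*}^\delta-x^\dagger\|=O\big(\delta^{\frac u{a+u}}\big),\qquad k_*=O\big(\delta^{-\frac a{a+u}}\big).$$

The source condition and both rates are those of the linear theory in [3] for $s=-a/2$.

**Proof** We use the induction scheme of [6]. Put $\varepsilon:=|w_0|_\nu$ and $S:=I-H$. Then $\|HS^k\|\le(k+1)^{-1}$ and $\|H^{1+\nu}S^k\|\le c_\nu(k+1)^{-1-\nu}$.

In this proof $w_k$ and $w_k^\delta$ denote the solutions of (2.2) for exact and noisy data. We have

$$w_k=S^kw_0-\sum_{j<k}S^{k-1-j}\mathcal N(w_j).$$

We claim that

$$|w_k|_\nu\le2\varepsilon,\qquad \|Hw_k\|\le2c_\nu\varepsilon(k+1)^{-1-\nu}. \tag{4.1}$$

If this holds for $j<k$, then $|\mathcal N(w_j)|_\nu\le C\varepsilon^2(j+1)^{-1-\nu}$. The sequence $(j+1)^{-1-\nu}$ is summable, and

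$$\sum_{j<k}(k-j)^{-1-\nu}(j+1)^{-1-\nu}\le C(k+1)^{-1-\nu}.$$

Thus (4.1) follows for small $\varepsilon$. The interpolation inequality gives

$$\|w_k\|\le(2\varepsilon)^{\frac1{1+\nu}}\|Hw_k\|^{\frac\nu{1+\nu}}\le C\varepsilon(k+1)^{-\nu}. \tag{4.2}$$

Let $\bar k$ be the first index with $2c_\nu\varepsilon(\bar k+1)^{-1-\nu}\le\delta/2$. Then $\bar k=O(\delta^{-1/(1+\nu)})$, and $k\delta\le C\varepsilon(k+1)^{-\nu}$ for $k\le\bar k$. Run the noisy iteration up to $\bar k$, disregarding (1.4). The difference $z_k:=w_k^\delta-w_k$ satisfies $z_{k+1}=Sz_k+\xi+p_k$, where

$$p_k=(R(w_k^\delta)^*-I)\xi-(G(w_k^\delta)-I)Hz_k-(G(w_k^\delta)-G(w_k))Hw_k.$$

We claim that

$$\|z_k\|\le2k\delta,\qquad \|Hz_k-\xi\|\le\tfrac54\delta,\qquad k\le\bar k. \tag{4.3}$$

If this holds for $j<k$, then $\|w_j^\delta\|\le C\varepsilon(j+1)^{-\nu}$, and hence $\|p_j\|\le C\varepsilon\delta(j+1)^{-\nu}$. Now

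$$z_k=\sum_{j<k}S^{k-1-j}(\xi+p_j),\qquad Hz_k-\xi=-S^k\xi+\sum_{j<k}HS^{k-1-j}p_j.$$

Since $\sum_{j<k}(k-j)^{-1}(j+1)^{-\nu}$ is bounded in $k$, (4.3) follows for small $\varepsilon$.

At $\bar k$ the residual is at most $(\frac74+C\varepsilon)\delta<\tau\delta$, so $k_*\le\bar k$. At $k_*$, (1.4) and (4.3) give $\|Hw_{k_*}\|\le C\delta$. By (4.2) and (4.3),

$$\|w_{k_*}^\delta\|\le C\delta^{\frac\nu{1+\nu}}+2\bar k\delta=O\big(\delta^{\frac\nu{1+\nu}}\big).$$

Since $K$ is bounded, the theorem follows. ∎

## 5 Examples

We return to the two nonlinear examples of [3]. In both, (N4) is obtained by multiplying (1.1) by a constant, which we suppress.

**Example 5.1** *A Hammerstein equation* [3, Example 4.3]. Let $\mathcal X=H^1[0,1]$, $\mathcal Y=L^2[0,1]$ and $F(x)(s)=\int_0^sx(t)^2dt$, with $\min x^\dagger>0$. Let $L^2x=-x''+x$ with Neumann boundary conditions. Then $L^2T^*w=2x^\dagger\int_\cdot^1w\,dt$, so (N2) holds with $a=2$. With $q=x/x^\dagger$, integration by parts gives $F'(x)=R_xT$, where

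$$(R_xv)(s)=q(s)v(s)-\int_0^sq'(t)v(t)\,dt.$$

This operator is a bounded linear function of $x\in H^1[0,1]$, so (N3) holds. Hence Theorem 2.5 applies for every $\ell$ satisfying (1.7). Condition (2.1) says that $\ell(L)(x_0-x^\dagger)$ belongs to $H^1[0,1]$ and vanishes at $1$.

**Example 5.2** *Parameter identification* [3, Example 4.4], [6]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain or a box. Let $\mathcal X=\mathcal Y=L^2(\Omega)$, and let $F(c)=U(c)$ solve

$$-\Delta U+cU=f\quad\text{in }\Omega$$

with prescribed Dirichlet data. Let $L^2$ be a positive multiple of the Dirichlet operator $-\Delta$. Put $A(c):=-\Delta+c:\mathcal X_2\to\mathcal X_0$.

Fix $0\le u<1/2$. We assume that $c^\dagger\in H^u$, that $A:=A(c^\dagger)$ is invertible, and that $U^\dagger:=U(c^\dagger)$ belongs to $H^{2+u}$ and satisfies $\min U^\dagger>0$.

For $0\le\sigma\le u$ we have $\mathcal X_\sigma=H^\sigma$ and $\mathcal X_{2+\sigma}=H^{2+\sigma}\cap H_0^1$. The standard product and composition estimates (see [2, Section 2.8]) give $1/U^\dagger\in H^{2+u}$ and

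$$\begin{aligned}\|vz\|_{H^\sigma}&\le C\|v\|_{H^\sigma}\|z\|_{H^2},\\ \|vz\|_{H^{2+\sigma}}&\le C\big(\|v\|_{H^{2+\sigma}}\|z\|_{H^2}+\|v\|_{H^2}\|z\|_{H^{2+\sigma}}\big).\end{aligned} \tag{5.1}$$

Consequently $A(c):\mathcal X_{2+\sigma}\to\mathcal X_\sigma$ is an isomorphism, uniformly for small $\|c-c^\dagger\|_\sigma$. Also $T=-A^{-1}U^\dagger$ and $T^*=-U^\dagger A^{-1}$ are isomorphisms from $\mathcal X_\sigma$ onto $\mathcal X_{2+\sigma}$. In particular, $\|Tx\|\sim\|x\|_{-2}$. Condition (N3) holds with

$$R_c^*=A\,\frac{U(c)}{U^\dagger}\,A(c)^{-1},$$

because $U(c)\in H^2$ and $A(c)^{-1}:\mathcal X_0\to\mathcal X_2$ are locally Lipschitz in $c\in L^2(\Omega)$. So Theorem 2.5 applies, already for $u=0$.

Now let $0<u<1/2$ and $P=L^2$. We verify (N5) with $\nu=u/2$. The operator $K=L^2T^*$ is an isomorphism of $\mathcal X_0$ and of $\mathcal X_u$, and $\mathcal R(H)=\mathcal X_2$. By the Heinz inequality, $\mathcal R(H^\nu)=\mathcal X_u$ with equivalent norms.

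Put $e=Kw$, $c=c^\dagger+e$, $r=F(c)-y$ and $\zeta=A(c)^{-1}r$. Then

$$A(c)r=-eU^\dagger,\qquad r=Te-A^{-1}(er),\qquad \zeta=A^{-1}(r-e\zeta).$$

In particular, $\|r\|_{2+u}\le C\|e\|_u$. Also $\|r\|\le C\|Hw\|$ by (N3). From $T^*\mathcal N(w)=-(U^\dagger+r)\zeta-T^*Te$ we obtain

$$\mathcal N(w)=-(T^*)^{-1}(r\zeta)-e\zeta-A^{-1}(er).$$

By (5.1) and the interpolation inequality,

$$\|r\zeta\|_{2+u}\le C\big(\|r\|_{2+u}\|r\|+\|r\|_2\|r\|_u\big)\le C\|r\|_{2+u}\|r\|,\qquad \|e\zeta\|_u\le C\|e\|_u\|r\|.$$

By duality and interpolation, $A^{-1}$ maps $\mathcal X_{u-2}$ boundedly into $\mathcal X_u$. Since $2-u>d/2$, we have $L^1(\Omega)\subset\mathcal X_{u-2}$, and thus $\|A^{-1}(er)\|_u\le C\|e\|\|r\|$. As $\|e\|_u\sim|w|_\nu$, this proves (N5).

Theorem 4.2 therefore gives, for the undamped preconditioner $P=L^2$ and sufficiently small $\|c_0-c^\dagger\|_{H^u}$,

$$\|c_{k_*}^\delta-c^\dagger\|_{L^2(\Omega)}=O\big(\delta^{\frac u{2+u}}\big),\qquad k_*=O\big(\delta^{-\frac2{2+u}}\big),\qquad 0<u<\tfrac12.$$

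Coefficients with jumps are included. As $u\to1/2$, the exponents tend to $1/5$ and $4/5$. For a discontinuous coefficient, [3] reports the numerical values $0.2$ and $0.86$, outside the range of the theory given there.

## Appendix

The proof of Proposition 2.4 uses a weighted form of the Rademacher–Menshov bisection. We call $\omega\ge0$ superadditive if $\omega(p,r)+\omega(r,q)\le\omega(p,q)$ for $p<r<q$.

**Lemma A.1** *Let $0\le l<m$, let $\omega$ be superadditive, and let $W_i,\Phi_i\in\mathcal Y$, $l\le i\le m$. Suppose that $\|\Phi_i\|\le A_0/\log(i+2)$ and that, for $i<i'$,*

$$\|W_i-W_{i'}\|\le\omega(i,i')^{1/2},\qquad \|\Phi_i-\Phi_{i'}\|\le\frac{A_1\,\omega(i,i')^{1/2}}{\log(i+2)}.$$

*Then, with an absolute constant $C$,*

$$\Big|\sum_{i=l}^{m-1}\langle W_i-W_{i+1},\Phi_i\rangle\Big|\le C\big(A_1\,\omega(l,m)+A_0\,\omega(l,m)^{1/2}\big).$$

**Proof** Let $\Sigma(p,q):=\sum_{i=p}^{q-1}\langle W_i-W_{i+1},\Phi_i-\Phi_p\rangle$. Then $\Sigma(p,p+1)=0$ and

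$$\Sigma(p,q)=\Sigma(p,r)+\Sigma(r,q)+\langle W_r-W_q,\Phi_r-\Phi_p\rangle.$$

Repeated bisection and superadditivity give

$$|\Sigma(p,q)|\le\frac{\lceil\log_2(q-p)\rceil}{\log(p+2)}A_1\,\omega(p,q).$$

Cut $[l,m]$ at the points $2^\kappa-1$, $\kappa\in\mathbb N_0$. A piece $[p,q]\subset[2^\kappa-1,2^{\kappa+1}-1]$ contributes

$$|\Sigma(p,q)+\langle W_p-W_q,\Phi_p\rangle|\le CA_1\,\omega(p,q)+\frac{CA_0}{\kappa+1}\,\omega(p,q)^{1/2}.$$

Sum over $\kappa$, using superadditivity and the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.4** For $k=0$, (2.4) holds if $C_*\ge2$. Let $1\le k\le\min\{n,k_*\}$ and assume (2.4) for all $j<k$. Put

$$\eta:=C_*\Theta(n)\|w_0\|.$$

We require $\eta\le\eta_0$, where $\eta_0$ is small. Below, $\eta_0$ and the positive constants $c,C$ depend only on $\overline m,c_R,\rho,\tau$. In particular, they do not depend on $C_*$ or on the number $\theta$ of Step 2.

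*Step 1: a decreasing energy.* Let

$$d_j:=w_j-w_{j+1},\qquad \bar w_j:=\tfrac12(w_j+w_{j+1}),\qquad E_j:=\langle Hw_j,w_j\rangle.$$

For $j<k$ we have $\|Kw_j\|\le\overline m\eta$, and (2.2) can be written as

$$d_j=Hw_j+\Gamma_jd_j-\xi_j,\qquad \Gamma_j:=I-G(w_j)^{-1},\quad \xi_j:=\tilde R(w_j)^{-1}\xi. \tag{A.1}$$

Here $\|\Gamma_j\|\le C\eta$ and $\|\xi_j\|\le(1+C\eta)\delta$. Since $j<k_*$, also $\|d_j\|\ge(1-C\eta)\tau\delta\ge\delta$. Thus

$$\|Hw_j-d_j\|\le\vartheta\|d_j\|,\qquad \vartheta:=\frac14+\frac1{2\tau}<\frac12.$$

Using $0\le H\le I$, we obtain

$$E_j-E_{j+1}=2\langle Hw_j,d_j\rangle-\langle Hd_j,d_j\rangle\ge(1-2\vartheta)\|d_j\|^2 \tag{A.2}$$

and

$$\langle Hw_j,\bar w_j\rangle=E_j-\tfrac12\langle Hw_j,d_j\rangle\ge E_j-\frac{\|Hw_j\|^2}{2(1-\vartheta)}\ge cE_j. \tag{A.3}$$

*Step 2: dyadic times.* Let $\theta\in(0,1/2]$, to be fixed later. Put $t_i:=2^i-1$, and let $N$ be the largest integer with $t_N\le\theta k$. Then $\theta k/2<2^N\le k$. For $0\le i\le N$ put

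$$W_i:=w_{t_i},\qquad \Delta_i:=2^iE_{t_i},\qquad D:=\sum_{i=0}^N\Delta_i,\qquad M^2:=\max_{i\le N}\|W_i\|^2+\max_{i\le N}\Delta_i.$$

The induction hypothesis gives $M\le\Theta(n)M\le2\eta$.

For $i<N$ let $\sigma_i:=\sum_{t_i\le j<t_{i+1}}\|d_j\|$. By (A.2),

$$\sigma_i^2\le C\Delta_i,\qquad \tfrac12\Delta_{i+1}\le\sum_{t_i\le j<t_{i+1}}E_j\le\Delta_i. \tag{A.4}$$

In particular, $\|w_j\|\le CM$ for $j\le t_N$. Summing (A.2) from $t_i$ to $k-1$ gives $k\delta^2\le CE_{t_i}$. Hence

$$t_m\delta\le C(\theta\Delta_m)^{1/2}\le C\Delta_{m-1}^{1/2},\qquad 1\le m\le N. \tag{A.5}$$

For $0\le l<m\le N$ define the superadditive function

$$\omega(l,m):=\sum_{i=l}^{m-1}\Delta_i+\max_{l=i_0<\dots<i_r=m}\ \sum_{p=1}^r\|W_{i_p}-W_{i_{p-1}}\|^2.$$

Apply (2.3) with $\lambda=2^{i/(2a)}$ to $W_i$ and to $W_i-W_{i'}$, where $i<i'\le N$. Since $\|H^{1/2}W_{i'}\|\le\|H^{1/2}W_i\|=2^{-i/2}\Delta_i^{1/2}$, the Lipschitz continuity of $G^{-1}$ yields

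$$\|\Gamma_{t_i}\|\le\frac{C\Theta(n)M}{\log(i+2)},\qquad \|\Gamma_{t_i}-\Gamma_{t_{i'}}\|\le\frac{C\Theta(n)\,\omega(i,i')^{1/2}}{\log(i+2)}. \tag{A.6}$$

*Step 3: the nonlinear term.* Let $0\le l<m\le N$ and $\|v\|\le M$, and put $V:=\max_{t_l\le j\le t_m}\|w_j-v\|$. We show that

$$\Big|\sum_{t_l\le j<t_m}\langle\Gamma_jd_j,\bar w_j-v\rangle\Big|\le C\eta\,\big(\omega(l,m)+V^2\big). \tag{A.7}$$

Put $\Phi_i:=\Gamma_{t_i}^*(W_i-v)$. For $t_i\le j<t_{i+1}$ we have $\|\Gamma_j^*(\bar w_j-v)-\Phi_i\|\le CM\sigma_i$. By (A.4), the sum in (A.7) therefore differs from $\sum_{i=l}^{m-1}\langle W_i-W_{i+1},\Phi_i\rangle$ by at most

$$CM\sum_{i=l}^{m-1}\sigma_i^2\le C\eta\,\omega(l,m).$$

Moreover,

$$\Phi_i-\Phi_{i'}=\Gamma_{t_i}^*(W_i-W_{i'})+(\Gamma_{t_i}-\Gamma_{t_{i'}})^*(W_{i'}-v).$$

By (A.6), Lemma A.1 applies with $A_1=C\eta$ and $A_0=C\eta V$. This proves (A.7).

*Step 4: closing the estimates.* By (A.1),

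$$\|W_l-v\|^2-\|W_m-v\|^2=2\sum_{t_l\le j<t_m}\langle Hw_j+\Gamma_jd_j-\xi_j,\ \bar w_j-v\rangle. \tag{A.8}$$

First take $v=W_m$. Then $V\le C\omega(l,m)^{1/2}$ by (A.4). Since $E_j$ decreases, $\langle Hw_j,\bar w_j-W_m\rangle\le2E_j$. Thus (A.4), (A.5) and (A.7) give

$$\begin{aligned}\|W_l-W_m\|^2&\le4\sum_{i=l}^{m-1}\Delta_i+C\eta\,\omega(l,m)+C\Delta_{m-1}^{1/2}\omega(l,m)^{1/2}\\&\le C\sum_{i=l}^{m-1}\Delta_i+\tfrac12\omega(l,m).\end{aligned}$$

Summing over a partition that realizes the maximum in $\omega(0,N)$, we obtain $\omega(0,N)\le CD$.

Next take $v=0$ and $l=0$ in (A.8). By (A.3)–(A.5) and (A.7),

$$\|W_m\|^2+c\sum_{i=1}^m\Delta_i\le\|w_0\|^2+C(\eta+\theta^{1/2})(M^2+D),\qquad 1\le m\le N.$$

Since $\Delta_0\le\|w_0\|^2$, it follows that

$$M^2+D\le C\|w_0\|^2+C(\eta+\theta^{1/2})(M^2+D).$$

This is trivially true also for $N=0$. Fix $\theta$ and $\eta_0$ so small that the last term can be absorbed. Then $M^2+D\le C\|w_0\|^2$.

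*Step 5: the remaining steps.* By (A.2), the Cauchy–Schwarz inequality and $k<2^{N+1}/\theta$,

$$\|w_k-W_N\|^2+(k+1)E_k+k^2\delta^2\le CkE_{t_N}\le C\theta^{-1}\Delta_N.$$

Hence the left-hand side of (2.4) is at most $C\theta^{-1/2}\|w_0\|$. Choose $C_*:=\max\{2,C\theta^{-1/2}\}$ and $\varepsilon_0:=\eta_0/C_*$. Then (2.4) holds at $k$, and $\|x_k^\delta-x^\dagger\|\le\overline m\eta_0<\rho$. This completes the induction. ∎
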